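# RNN with arbitrary weights as exact kernel machines: A jackknife approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Fermanian, Marion, Vert and Biau (2021) showed that a residual recurrent neural network (RNN) with small weights, run on sequences of length $T$, is within $O(1/T)$ of an element of a signature reproducing kernel Hilbert space (RKHS). We remove both the weight restriction and the error term. One explicit bounded signature kernel has an RKHS that contains exactly every residual tanh, logistic, GRU and LSTM network, with a single representer for all lengths and for continuous time. Our norm bound is doubly exponential in the Lipschitz constant of the cell, and for the class of cells considered no bounded kernel avoids this. The embedding extends, with uniform bounds, to cells of Gevrey order $s<2$. Such bounds fail for every bounded kernel at $s=2$.

## 1 Introduction

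Placing a family of neural networks inside one RKHS separates the representation of the data from the learned parameters, and supplies a norm that controls generalization. For RNN, such an embedding was obtained by Fermanian et al. (2021, Theorem 1). They pass to a differential equation and expand its solution in the iterated integrals of the input, which form its signature.

Each of these two steps has a cost. The first leaves an error of order $1/T$. The second is a Taylor expansion, and is therefore local: for a tanh network with $d$-dimensional inputs of length at most $L_0<1$, the weights are required to satisfy $\|W\|_F<(1-L_0)/(128d)$. Verifying the hypotheses for gated architectures was left open.

**Contributions.** We replace the Taylor coefficients by leave-one-out differences of the network output. This gives an exact embedding, with no smallness condition on the weights or on the length of the inputs, which covers GRU and LSTM (Theorem 1) and many non-analytic cells (Theorem 2). The kernel differs from the original one, as it must (Proposition 1). We then prove lower bounds valid for all bounded kernels (Theorem 3). They show that the regularity threshold is sharp and the norm bound nearly so.

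**Related works.** Hanson and Raginsky (2024) use the same expansion as Fermanian et al. to bound Rademacher complexities, and single out its radius of convergence as a barrier. Exact embeddings of feedforward and convolutional networks also rely on convergent power series (Zhang et al., 2016; Bietti and Mairal, 2019). Covering arguments handle large weights but give no embedding (Chen et al., 2020; Bleistein and Guilloux, 2023). Muça Cirone et al. (2023) obtain signature kernels as limits of wide random networks. More recently, Horvath et al. (2026) prove $L^2$ approximation rates for truncated signatures, and Bayer and Kellermann (2026) prove rates for signature kernel regression under the assumption that the target lies in the RKHS.

Several of our tools are borrowed. Lifting inputs with a static kernel and using iterated sums follows Király and Oberhauser (2019) and Lodhi et al. (2002), and reweighting signature levels follows Cass et al. (2021). The jackknife is due to Quenouille (1956); see Koltchinskii (2022) for its use with smooth functionals. Writing a smooth function as a series of sample averages is in the spirit of Nacu and Peres (2005). The volume computation behind Proposition 4 is inspired by the magnitude of subsets of $\ell_1$ (Leinster and Meckes, 2017). The lower bounds end with the Hadamard matrix argument of Forster (2002); see also Ben-David et al. (2002).

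**Mathematical context.** Let $|\cdot|$ be the $\ell_1$ norm on $\mathbb R^d$. Fix any $L\ge1$ and let $Q=[-L,L]^d$. The admissible sequences of length $k$ form the set
$$\Omega_k=\Big\{\mathbf y\in(\mathbb R^d)^k:\ \sum_{i=1}^k|y_i-y_{i-1}|\le L\Big\}\subset Q^k,\qquad y_0=0 .$$
Let $\Omega_\infty$ be the set of paths $X:[0,1]\to\mathbb R^d$ such that $|X_0|$ plus the total variation of $X$ is at most $L$. The input space $\mathscr X$ is the disjoint union of $\Omega_1,\Omega_2,\dots$ and $\Omega_\infty$. For $L=\sqrt d$, it contains all the inputs of Fermanian et al. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Recurrent neural networks.** For $I\subseteq\{1,\dots,d\}$, write $\partial_I=\prod_{l\in I}\partial/\partial x_l$. A *cell* is a map $f:\mathbb R^p\times\mathbb R^d\to\mathbb R^p$ with continuous partial derivatives of any order in $h$ and of order at most one in each coordinate of $x$. Given a linear form $\psi$, the residual network maps $\mathbf x\in Q^T$ to
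$$z(\mathbf x)=\psi(h_T),\qquad h_0=0,\quad h_l=h_{l-1}+\tfrac1Tf(h_{l-1},x_l).$$
For $X\in\Omega_\infty$, we set $z(X)=\psi(H_1)$, where $H_t=\int_0^tf(H_u,X_u)\,du$. We also need uneven steps:
$$h_0=0,\qquad h_l=h_{l-1}+w_lf(h_{l-1},y_l),\qquad y_l\in Q,\quad w_l\ge0,\quad \textstyle\sum_lw_l\le1. \tag{1}$$
The set of all states produced by (1) is denoted by $D$.

**Overview.** Section 2 constructs the kernel and the embedding. Section 3 contains the lower bounds and a generalization bound, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 Embedding RNN exactly in an RKHS

**Roadmap.** We first check that the original kernel cannot accommodate large weights (Proposition 1). After defining a new one, we expand the output along the signature (Proposition 2). The coefficients depend weakly on each input (Proposition 3), and such functions have a controlled norm on sequences of bounded variation (Proposition 4). Theorem 1 follows.

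### 2.1 Limits of the Taylor expansion

**Proposition 1.** *Let $p=d=1$, $f(h,x)=\tanh(2x)$ and $\psi(h)=h$. For every $L_0\in(0,1)$, the map $X\mapsto z(X)$ lies outside the RKHS of Fermanian et al. (2021).*

The discrete outputs converge to $z(X)$, so the conclusion of their theorem already fails for this single neuron.

### 2.2 The occupation signature

We take the signature of the measure-valued path $t\mapsto\int_0^t\delta_{X_u}du$. As in Fermanian et al., level $k$ is multiplied by $k!$.

**Definition 1.** For $X\in\Omega_\infty$ and $\mathbf x\in\Omega_T$ respectively, the level $k\ge1$ of the *occupation signature* is
$$\mathbb X^k=k!\int_{0<t_1<\dots<t_k<1}\delta_{X_{t_1}}\otimes\dots\otimes\delta_{X_{t_k}}\,dt,\qquad \mathbb X^k=\binom Tk^{-1}\sum_{l_1<\dots<l_k}\delta_{x_{l_1}}\otimes\dots\otimes\delta_{x_{l_k}},$$
with $\mathbb X^k=0$ if $k>T$. We write $S(X)=(\mathbb X^k)_{k\ge1}$ for any $X\in\mathscr X$.

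When nonzero, $\mathbb X^k$ is the law of a random ordered subsample of size $k$, and it is carried by $\Omega_k$. To give it a Hilbert norm, define the positive semidefinite kernels
$$\kappa_\theta(x,x')=\frac{1+\theta e^{-(1+\theta)|x-x'|}}{1+\theta}\quad(\theta>0),\qquad \mathsf k_k(\mathbf y,\mathbf y')=\sum_{m\ge1}\frac1{k^2m^2}\prod_{i=1}^k\kappa_{m/k}(y_i,y_i').$$
Let $\mathscr T_k$ be the RKHS of $\mathsf k_k$ on $\Omega_k$, and let $\mathscr T=\bigoplus_{k\geq1}\mathscr T_k$. We identify $\mathbb X^k$ with the element of $\mathscr T_k$ that represents $g\mapsto\int g\,d\mathbb X^k$.

**The kernel.** For $X,X'\in\mathscr X$, set
$$\mathsf K(X,X')=\langle S(X),S(X')\rangle_{\mathscr T}=\sum_{k\ge1}\iint\mathsf k_k\,d\mathbb X^k\,d\mathbb X'^k .$$
Since $\kappa_\theta\le1$, we have $\mathsf K\le(\pi^2/6)^2<3$. The associated RKHS $\mathscr H$ consists of the functions $\xi_\alpha=\langle\alpha,S(\cdot)\rangle_{\mathscr T}$, and $\|\xi_\alpha\|_{\mathscr H}\le\|\alpha\|_{\mathscr T}$.

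This is a weighted signature kernel in the usual sense. Indeed, if $\Phi_\theta$ is a feature map of $\kappa_\theta$, then for paths the $(k,m)$ term of $\mathsf K$ is $(km)^{-2}$ times the scalar product of the level-$k$ signatures of $\int_0^t\Phi_{m/k}(X_u)du$ and $\int_0^t\Phi_{m/k}(X'_u)du$. The formula involves neither the network nor $L$.

### 2.3 From the jackknife to the kernel

Let $\mathbf y^{-i}$ be the sequence $\mathbf y$ with its $i$th entry deleted. Our coefficients are $\alpha_1=z$ on $Q$ and
$$\alpha_k(\mathbf y)=z(\mathbf y)-\frac1k\sum_{i=1}^kz(\mathbf y^{-i}),\qquad \mathbf y\in Q^k,\ k\ge2. \tag{2}$$
Note that $z(\mathbf y)$ is computed with step $1/k$, and $z(\mathbf y^{-i})$ with step $1/(k-1)$.

**Proposition 2.** *If $D$ is bounded, then $z$ is well defined on $\mathscr X$ and $z(X)=\sum_{k\ge1}\int\alpha_k\,d\mathbb X^k$ for all $X\in\mathscr X$.*

This identity is elementary. The work lies in showing that $\alpha=(\alpha_k)$ belongs to $\mathscr T$. Fix any norm $\|\cdot\|$ on $\mathbb C^p$, and let $\|\psi\|$ be the norm of the complex-linear extension of $\psi$. We assume the following.

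**(An)** There are $r>0$ and $K,M_0,M_1\geq0$ such that, for all $h^*\in D$ and $x\in Q$, the maps $\partial_If(\cdot,x)$ extend holomorphically to the ball $\|h-h^*\|<r$ of $\mathbb C^p$. On this ball, $f(\cdot,x)$ is $K$-Lipschitz, $\|f\|\le M_0$, and $\sum_{I\ne\emptyset}\|\partial_If\|\le M_1$.

No relation between these constants is required. Under (An), $D$ lies in the ball of radius $M_0$. We let
$$a=1+M_0e^K/r,\qquad b=1+M_1e^K/r .$$

**Example 1.** Let $f(h,x)=\sigma(Uh+Vx+b_0)$, where $\sigma$ is tanh or logistic and the bias $b_0$ is arbitrary. On the strip $|\mathrm{Im}|\le2/3$ we have $|\sigma|\le1$ and $|\sigma'|\le2$. Hence $|\sigma^{(n)}|\le3^nn!$ on $|\mathrm{Im}|\le1/3$. If the maximal absolute row sums of $U$ and $V$ are at most $K_U$ and $K_V$, then (An) holds for the supremum norm with
$$r=1/(3K_U),\qquad K=2K_U,\qquad M_0=1,\qquad M_1=(1+3dK_V)^d.$$
If $K_U$ and $K_V$ bound the spectral norms instead, (An) holds for the Euclidean norm with the same constants, except that $M_0=\sqrt p$.

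**Example 2.** In residual form (Fermanian et al., 2021, Appendix A.1), the cell of a GRU or LSTM is the usual update minus the current state. It is real analytic and satisfies $\|f(h,x)\|_\infty\le1+\|h\|_\infty$, so $D$ is bounded. A real analytic map extends holomorphically to a complex neighborhood of the compact set $\overline D\times Q$. Thus (An) holds for all weights. Since $f$ is jointly analytic in the weights, the constants can be taken uniform on compact parameter sets. The same reasoning applies to every real analytic cell of linear growth in $h$.

We now quantify the weak dependence of $\alpha_k$ on each of its arguments. A *pattern* is a tuple $\mathbf I=(I_1,\dots,I_k)$ of subsets of $\{1,\dots,d\}$. An index $i$ is *active* if $I_i\neq\emptyset$. We write $j$ for the number of active indices and $n=\sum_i|I_i|$, so that $j\le n\le dj$. The operator $\partial_{\mathbf I}$ applies $\partial_{I_i}$ to the $i$th argument, for each $i$.

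**Definition 2.** A function $g:Q^k\to\mathbb R$ is *$(B,\beta)$-flat* if, for every pattern, $\partial_{\mathbf I}g$ is continuous and
$$|\partial_{\mathbf I}g|\le B\,q^j(1+q)^{n-j},\qquad q=\beta j/k .$$
For $j=0$, this reads $|g|\le B$.

**Proposition 3.** *Under (An), $\alpha_k$ is $\big(64a^2(8b)^d\|\psi\|r/k^2,\ 24b\big)$-flat for every $k\ge1$.*

**Proposition 4.** *If $g:Q^k\to\mathbb R$ is $(B,\beta)$-flat with $\beta\ge1$, then its restriction to $\Omega_k$ satisfies $\|g\|_{\mathscr T_k}\le Bk\exp(Cd^{3/2}L\beta)$.*

Proposition 4 is the central estimate: the exponent does not depend on $k$, although $g$ has $kd$ variables. This is where bounded variation is used.

**Putting everything together.** Propositions 3 and 4 give $\|\alpha_k\|_{\mathscr T_k}\le k^{-1}\|\psi\|ra^2\exp(Cd^{3/2}Lb)$, which is square-summable in $k$. With Proposition 2, this proves our main result.

**Theorem 1.** *Assume (An), and define $\alpha$ by (2). Then $\alpha\in\mathscr T$ and*
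$$z(X)=\langle\alpha,S(X)\rangle_{\mathscr T}\quad\text{for all }X\in\mathscr X, \tag{3}$$
*that is, for sequences of every length and for paths. Moreover,*
$$\|z\|_{\mathscr H}\le\|\alpha\|_{\mathscr T}\le\|\psi\|\,r\Big(1+\frac{M_0e^K}r\Big)^2\exp\Big(Cd^{3/2}L\Big(1+\frac{M_1e^K}r\Big)\Big). \tag{4}$$

In Example 1, the bound (4) is independent of the width $p$ under row-sum constraints, and at most linear in $p$ under spectral constraints.

Since (2) uses only values of the network, analyticity can be relaxed. For $s>1$ and the Euclidean norm, consider the following Gevrey condition.

**($G_s$)** There is $\Gamma$ such that $\|\partial_h^\nu\partial_If(h,x)\|\le\Gamma^{1+|\nu|}(|\nu|!)^s$ for all multi-indices $\nu$, all $I$, all $x\in Q$, and all real $h$ within distance one of $D$.

**Theorem 2.** *Assume $(G_s)$ with $1<s<2$. Then $\alpha\in\mathscr T$, identity (3) holds, and $\|\alpha\|_{\mathscr T}\le C(s,\Gamma,p,d,L)\|\psi\|$.*

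This allows, for instance, activations that vanish on a half-line.

## 3 Optimality and generalization

### 3.1 Lower bounds for every kernel

One may ask whether a better kernel would avoid the double exponential in (4), or accept rougher cells. Below, a function outside an RKHS is given infinite norm.

**Theorem 3.** *Let $d=1$, $p=2$, and let $\psi$ be the second coordinate. Let $\mathscr H'$ be any RKHS on $\Omega_\infty$ whose kernel is at most one on the diagonal.*

*(i) Let $K\ge2$ and $0<r\le1$ satisfy $Le^K/(Kr)\ge2000$. Some cell satisfies (An) for the supremum norm, with constants $r$, $K$, $M_0=KLe^K$ and $M_1=1$, and has*
$$\|z\|_{\mathscr H'}\ge\frac{cr}K\exp\Big(\frac{cLe^K}{Kr}\Big).$$

*(ii) There is $\Gamma$, depending only on $L$, such that $\|z\|_{\mathscr H'}$ is unbounded over the cells satisfying $(G_2)$ with constant $\Gamma$.*

For the class in (i), Theorem 1 gives $\|z\|_{\mathscr H}\le\exp(CLe^K/r)$. The two exponents have the same dependence on $L$, $r$ and $e^K$, and differ by a factor of order $K$. Theorem 2 and part (ii) show that a bounded kernel with a norm bound on every class $(G_s)$ of order $s$ exists if and only if $s<2$.

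### 3.2 Generalization bounds

Consider $n$ i.i.d. labeled inputs in $\mathscr X$, possibly of different lengths. Take a loss with values in $[0,1]$ that is $K_\ell$-Lipschitz in the prediction, and let $\mathscr R$ and $\widehat{\mathscr R}_n$ be the risk and the empirical risk. Since $\mathsf K<3$, the ball of radius $B$ in $\mathscr H$ has Rademacher complexity at most $B\sqrt{3/n}$. The standard Rademacher bound and the contraction lemma (Bartlett and Mendelson, 2002; Mohri et al., 2018) then give the following.

**Corollary 1.** *Let $B$ be the right-hand side of (4). With probability at least $1-\delta$, every $\xi\in\mathscr H$ of norm at most $B$ satisfies*
$$\mathscr R(\xi)\le\widehat{\mathscr R}_n(\xi)+2K_\ell B\sqrt{\frac3n}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$
*In particular, this holds simultaneously for all networks, of any width and architecture, that share the constants in (4).*

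In contrast with Theorem 2 of Fermanian et al., there is no term in $1/T$, so the gap vanishes as $n\to\infty$ at fixed length.

## 4 Discussion and conclusion

**Size of the norm.** For a fixed small architecture, parameter counting gives much better constants than Corollary 1. The hard cells of Theorem 3 are designed for the purpose, with only one derivative in $x$ under control. We do not know the optimal norm for the narrower class of tanh networks, nor the optimal dependence on $d$.

**Scope of the model.** As in Fermanian et al., the step is $1/T$ and the inputs have bounded variation. Our hypotheses are stated on the cell, whereas their abstract condition bears on iterated Lie derivatives, and we do not claim that it implies ours. Their identity, logistic and tanh networks are all covered here, with arbitrary weights.

**Conclusion.** Once the signature is suitably lifted and weighted, residual RNN are exactly linear functions of it. The size of the weights affects the norm of this function but not its existence.

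## A Mathematical details

### A.1 Two facts on kernels

Write $\mathsf k\preceq\mathsf k'$ if $\mathsf k'-\mathsf k$ is positive semidefinite. We use two classical facts (Aronszajn, 1950). First, $\mathsf k\preceq\mathsf k'$ implies $\|g\|_{\mathsf k'}\le\|g\|_{\mathsf k}$. Second, if $\mathsf k(y,y')=\langle\phi_y,\phi_{y'}\rangle$ and $g(y)=\langle v,\phi_y\rangle$ in some Hilbert space, then $\|g\|_{\mathsf k}\le\|v\|$.

### A.2 Expanding $\kappa_\theta$ around an anchor

Fix $\theta>0$ and set $\lambda=1+\theta$ and $\gamma=\theta/\lambda$, so that $\kappa_\theta(x,x')=1-\gamma+\gamma e^{-\lambda|x-x'|}$. For $o,y\in Q$, let $[o,y]$ be the coordinate box with opposite corners $o$ and $y$. Given an *anchor* $o$, define measures on $\mathbb R^d$ by
$$\nu_o=\bigotimes_{l=1}^d(\delta_{o_l}+2\lambda\,du_l),\qquad \mu_o=\delta_o+\gamma(\nu_o-\delta_o).$$
At $u=o$, set $\phi_{o,y}(o)=\kappa_\theta(o,y)$ and $\Lambda_{o,o}g=g(o)$. For $u\ne o$, let $I=\{l:u_l\ne o_l\}$ and set
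$$\phi_{o,y}(u)=\mathbf 1\{u\in[o,y]\}\,e^{-\lambda|y-u|},$$
$$\Lambda_{o,u}g=2^{-|I|}\Big[g(u)+\frac{g(u)-g(o)}\theta+\frac1\theta\sum_{\emptyset\ne J\subseteq I}\lambda^{1-|J|}\,\mathrm{sg}_J\,\partial_Jg(u)\Big]\quad(u\in Q), \tag{5}$$
where $\mathrm{sg}_J=\prod_{l\in J}\operatorname{sign}(u_l-o_l)$.

**Lemma 1.** *Let $o\in Q$, and let $g:Q\to\mathbb R$ have continuous derivatives $\partial_Ig$ for all $I$. Then, for $y,y'\in Q$,*
$$g(y)=\int\phi_{o,y}(u)\,\Lambda_{o,u}g\ \mu_o(du)\qquad\text{and}\qquad\int\phi_{o,y}\phi_{o,y'}\,d\mu_o\preceq\kappa_\theta(y,y').$$

*Proof.* For all $u$, including $u=o$, let $E_y(u)=\mathbf 1\{u\in[o,y]\}e^{-\lambda|y-u|}$ and $Pg(u)=2^{-|I|}\sum_{J\subseteq I}\lambda^{-|J|}\mathrm{sg}_J\,\partial_Jg(u)$. Then
$$g(y)=\int E_y\,Pg\,d\nu_o,\qquad e^{-\lambda|y-y'|}=\int E_yE_{y'}\,d\nu_o. \tag{6}$$
For $d=1$, these express the innovation decomposition of the Ornstein–Uhlenbeck covariance. The first is the fundamental theorem of calculus for $u\mapsto e^{-\lambda|y-u|}g(u)$ between $o$ and $y$. For the second, when $o\le y\le y'$, the integral equals
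$$e^{-\lambda(y+y'-2o)}+2\lambda\int_o^ye^{-\lambda(y+y'-2u)}du=e^{-\lambda(y'-y)}.$$
The case $y,y'\le o$ is symmetric, and only the atom contributes when $o$ separates $y$ from $y'$. For general $d$, apply these identities coordinate by coordinate.

Taking $g=1$ in (6) gives $1-e^{-\lambda|y-o|}=\int_{u\ne o}2^{-|I|}E_y\,d\nu_o$. Multiply this by $(1-\gamma)g(o)$ and subtract from the first identity of (6):
$$g(y)=g(o)\kappa_\theta(o,y)+\int_{u\ne o}E_y(u)\big(Pg(u)-(1-\gamma)2^{-|I|}g(o)\big)\nu_o(du).$$
The term in parentheses is $\gamma\Lambda_{o,u}g$, because $(1-\gamma)/\gamma=1/\theta$ and $\gamma\lambda=\theta$. This is the first claim.

For the second, put $A=e^{-\lambda|y-o|}$ and $A'=e^{-\lambda|y'-o|}$. By (6),
$$\int\phi_{o,y}\phi_{o,y'}d\mu_o=(1-\gamma+\gamma A)(1-\gamma+\gamma A')+\gamma\big(e^{-\lambda|y-y'|}-AA'\big).$$
This equals $\kappa_\theta(y,y')-\gamma(1-\gamma)(1-A)(1-A')$, and the subtracted kernel is positive semidefinite. ∎

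### A.3 Complex perturbations of the network

Assume (An). Let $w$ be a probability vector of length $k$, let $\mathbf y\in Q^k$, and let $\mathbf c=(c_{l,I})$ be a complex array. Define $Z(w,\mathbf y;\mathbf c)=\psi(\tilde h_k)$, where $\tilde h_0=0$ and
$$\tilde h_l=\tilde h_{l-1}+w_lf(\tilde h_{l-1},y_l)+\sum_Ic_{l,I}\,\partial_If(\tilde h_{l-1},y_l). \tag{7}$$
At step $l$ we use the holomorphic extensions around the state $h_{l-1}\in D$ of (1). We call $\mathbf c$ *admissible* if
$$\sum_l|c_{l,\emptyset}|\le\frac1{4a}\qquad\text{and}\qquad\sum_l\max_{I\ne\emptyset}|c_{l,I}|\le\frac1{4b}.$$

**Lemma 2.** *(i) $Z(w,\mathbf y;\cdot)$ is holomorphic near the admissible set, on which $|Z(w,\mathbf y;\mathbf c)-Z(w,\mathbf y;0)|\le\|\psi\|r$.*

*(ii) Take the Euclidean norm. Suppose that $f$ and $f'$ satisfy the holomorphy condition and the bounds of (An), with the same constants, on the whole strip $\|\mathrm{Im}\,h\|<r$. If $\sum_I\|\partial_I(f-f')\|\le\varepsilon$ there, then $|Z-Z'|\le2e^{K+1}\|\psi\|\varepsilon$ on the admissible set.*

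*Proof.* (i) Let $\epsilon_l=M_0|c_{l,\emptyset}|+M_1\max_{I\ne\emptyset}|c_{l,I}|$. Admissibility gives $\sum_l\epsilon_l<re^{-K}/2$. As long as $\|\tilde h_{l-1}-h_{l-1}\|<r$,
$$\|\tilde h_l-h_l\|\le(1+Kw_l)\|\tilde h_{l-1}-h_{l-1}\|+\epsilon_l.$$
By induction, $\|\tilde h_l-h_l\|<r/2$ for all $l$. Hence (7) is a composition of holomorphic maps, and the bound follows.

(ii) Both perturbed trajectories stay in the convex set $\|\mathrm{Im}\,h\|<r/2$. There, by Cauchy's estimate, the last sum in (7) is $(2\epsilon_l/r)$-Lipschitz. The $l$th step is thus $(1+Kw_l+2\epsilon_l/r)$-Lipschitz, and the product of these constants is at most $e^{K+1}$. Replacing $f$ by $f'$ changes the $l$th step by at most $\varepsilon(w_l+\max_I|c_{l,I}|)$. These errors sum to at most $2\varepsilon$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Take $X_t=st$ with $|s|\le L_0$. In Fermanian et al., the $k$th feature of this path is $(s,(1-L_0)/2)^{\otimes k}$, and the coefficients of an element of the RKHS are square-summable. As a function of $s$, such an element therefore extends holomorphically to $|s|^2+(1-L_0)^2/4<1$, and in particular to $|s|<\sqrt3/2$. However, $z=\int_0^1\tanh(2st)\,dt$ satisfies $\frac d{ds}(sz)=\tanh(2s)$. This has a pole at $s=i\pi/4$, and $\pi/4<\sqrt3/2$. ∎

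### B.2 Proof of Proposition 2

Deleting a uniformly chosen entry from a sample of $\mathbb X^k$ gives a sample of $\mathbb X^{k-1}$. The sum therefore telescopes:
$$\sum_{k=1}^N\int\alpha_k\,d\mathbb X^k=\int z\,d\mathbb X^N,$$
for all $N$ in the case of a path, and for $N\le T$ in the case of a sequence. For a sequence, take $N=T$.

For a path, multiply $f$ by a smooth compactly supported function of $h$ equal to one near $\overline D$. The new cell is bounded and Lipschitz on $\mathbb R^p\times Q$ and has the same discrete trajectories. Let $H$ solve its differential equation. By Grönwall's inequality, the states of the network run on $\mathbf y\in Q^N$ satisfy
$$\max_l\|h_l-H_{l/N}\|\le C_f\Big(\frac1N+\int_0^1|y_{\lceil Nt\rceil}-X_t|\,dt\Big),$$
with $C_f$ independent of $N$ and $\mathbf y$. Take $y_l=X_{U_{(l)}}$, where the $U_{(l)}$ are the order statistics of $N$ independent uniform variables, so that $\mathbf y$ has law $\mathbb X^N$. Almost surely, $U_{(\lceil Nt\rceil)}\to t$ for all $t\in(0,1)$. Since $X$ is bounded and has countably many discontinuities, the right-hand side tends to zero almost surely. Thus $H$ stays in $\overline D$ and solves the original equation, uniquely since $f$ is locally Lipschitz. Bounded convergence gives $\int z\,d\mathbb X^N\to\psi(H_1)$. ∎

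### B.3 Proof of Proposition 3

For $k=1$, we have $\alpha_1=\psi(f(0,\cdot))$. Hence $|\partial_I\alpha_1|\le\|\psi\|\max(M_0,M_1)\le\|\psi\|r\max(a,b)$, which suffices. For $k\ge2$, combine Lemma 2(i) with the next lemma.

**Lemma 3.** *Let $k\ge2$, and suppose that $|Z(w,\mathbf y;\mathbf c)-Z(w,\mathbf y;0)|\le B$ for all $w$, $\mathbf y$ and admissible $\mathbf c$. Then $\alpha_k$ is $(64a^2(8b)^dB/k^2,\,24b)$-flat. The same holds with $Z-Z'$ and $\alpha_k-\alpha_k'$ in place of $Z$ and $\alpha_k$, for two cells satisfying (An) with the same constants.*

*Proof.* The argument is linear in $Z$, so it covers both statements. Let $\bar w=(1/k,\dots,1/k)$. Let $v^i\in\mathbb R^k$ have entry $-1/k$ at position $i$ and $1/(k(k-1))$ elsewhere. Then $Z(\bar w+v^i,\mathbf y;0)=z(\mathbf y^{-i})$ and $\sum_iv^i=0$. The first-order terms in Taylor's formula cancel, which leaves
$$\alpha_k(\mathbf y)=-\frac1k\sum_{i=1}^k\int_0^1(1-t)\,\partial_t^2Z(\bar w+tv^i,\mathbf y;0)\,dt. \tag{8}$$

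Fix $i$, $t$, $\mathbf y$ and a pattern $\mathbf I$, and put $w=\bar w+tv^i$. For $\rho\in\mathbb C$ and $\zeta_l\in\mathbb C^{I_l}$, define
$$c_{l,\emptyset}=\rho v^i_l,\qquad c_{l,I}=(w_l+\rho v^i_l)\,\zeta_l^I\quad(\emptyset\ne I\subseteq I_l),$$
where $\zeta_l^I$ is the product of the coordinates of $\zeta_l$ indexed by $I$. All other entries of $\mathbf c$ are zero. Step (7) becomes
$$h\mapsto h+(w_l+\rho v_l^i)\sum_{I\subseteq I_l}\zeta_l^I\,\partial_If(h,y_l).$$
Compare it, for real arguments, with $h\mapsto h+(w_l+\rho v^i_l)f(h,y_l+\zeta_l)$. At $\zeta_l=0$, the two maps have the same derivatives of any order in $(h,\rho)$ and of order at most one in each coordinate of $\zeta_l$. By the chain rule, $\partial_{\mathbf I}\partial_t^2Z(\bar w+tv^i,\mathbf y;0)$ is therefore the derivative of $Z(w,\mathbf y;\mathbf c)$ at $(\rho,\zeta)=0$, taken twice in $\rho$ and once in each coordinate of $\zeta$.

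We bound this derivative by Cauchy's estimate. Let $q=24bj/k$. For active $l$, put $\tau_l=1/q$ if $l\ne i$, and $\tau_l=1/(8b)$ if $l=i$. Consider the polydisc where $|\rho|\le k/(8a)$ and each coordinate of $\zeta_l$ has modulus at most $\min(\tau_l,\tau_l^{1/|I_l|})$. On it, $|\zeta_l^I|\le\tau_l$ for all nonempty $I\subseteq I_l$. Moreover,
$$|w_l+\rho v_l^i|\le\frac{9}{8(k-1)}\le\frac3k\quad(l\ne i),\qquad|w_i+\rho v_i^i|\le1.$$
Since $\sum_l|v^i_l|=2/k$, it follows that
$$\sum_l|c_{l,\emptyset}|\le\frac1{4a},\qquad\sum_l\max_{I\neq\emptyset}|c_{l,I}|\le\frac1{8b}+\frac1{8b},$$
so $\mathbf c$ is admissible throughout the polydisc.

In Cauchy's estimate for $Z(w,\mathbf y;\mathbf c)-Z(w,\mathbf y;0)$, the variables contribute the following factors:

- $\rho$ contributes $2(8a/k)^2$;
- an active $l\ne i$ contributes $\max(q,q^{|I_l|})\le q(1+q)^{|I_l|-1}$;
- the index $i$, if active, contributes at most $(8b)^d\le\frac{(8b)^d}q\cdot q(1+q)^{|I_i|-1}$.

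The extra factor $(8b)^d/q$ occurs for only $j$ of the $k$ values of $i$. Averaging over $i$ therefore costs at most $1+(8b)^d/(24b)\le(8b)^d$. With (8) and $\int_0^1(1-t)dt=1/2$, we obtain
$$|\partial_{\mathbf I}\alpha_k|\le64a^2(8b)^dBk^{-2}\,q^j(1+q)^{n-j}.\qquad∎$$

### B.4 Proof of Proposition 4

We may assume $B=1$. Let $m=\lceil324dL\beta^2\rceil$ and $\theta=m/k$, and use the notation of Appendix A.2. We apply Lemma 1 to one argument at a time, taking each integration variable as the next anchor.

**Moving anchors.** For $\mathbf u=(u_1,\dots,u_k)\in Q^k$ and $u_0=0$, define
$$\mu(d\mathbf u)=\prod_{i=1}^k\mu_{u_{i-1}}(du_i),\qquad\phi_{\mathbf y}(\mathbf u)=\prod_{i=1}^k\phi_{u_{i-1},y_i}(u_i),\qquad\Lambda_{\mathbf u}=\bigotimes_{i=1}^k\Lambda_{u_{i-1},u_i}.$$
Applying the first part of Lemma 1 to $y_1$, then to $y_2$, and so on, gives $g(\mathbf y)=\int\phi_{\mathbf y}(\mathbf u)\Lambda_{\mathbf u}g\,\mu(d\mathbf u)$. Next, integrate out $u_k$, then $u_{k-1}$, and so on. The upper bound in Lemma 1 does not depend on the anchor, and products of positive semidefinite kernels are positive semidefinite. Hence
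$$\int\phi_{\mathbf y}\phi_{\mathbf y'}\,d\mu\ \preceq\ \prod_i\kappa_\theta(y_i,y_i')\ \preceq\ k^2m^2\,\mathsf k_k(\mathbf y,\mathbf y').$$

If $\phi_{\mathbf y}(\mathbf u)\ne0$, then $u_i\in[u_{i-1},y_i]$ for every $i$. Therefore
$$|u_i-u_{i-1}|=|y_i-u_{i-1}|-|y_i-u_i|\le|y_i-y_{i-1}|+|y_{i-1}-u_{i-1}|-|y_i-u_i|.$$
Summing over $i$ shows that $\mathbf u\in\Omega_k$ whenever $\mathbf y\in\Omega_k$. The representation of $g$ on $\Omega_k$ thus involves only $\mathbf u\in\Omega_k$, and Appendix A.1 yields
$$\|g\|_{\mathscr T_k}^2\le k^2m^2\int_{\Omega_k}(\Lambda_{\mathbf u}g)^2\,\mu(d\mathbf u). \tag{9}$$

**Contribution of one pattern.** Split $\Omega_k$ according to the pattern $\mathbf I$, where $I_i$ is the set of coordinates in which $u_i$ differs from $u_{i-1}$. The empty pattern contributes $g(0)^2\le1$ to the integral. For any other pattern, the $n$ nonzero increments range over an $\ell_1$ ball of volume $(2L)^n/n!$, and $\mu$ has density $\gamma^j(2\lambda)^n$ in these variables. The mass of the pattern is thus
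$$\theta^j\lambda^{n-j}(4L)^n/n!. \tag{10}$$

Put $q=\beta j/k$, $\eta_1=\max(1,q/\theta)$, $\eta_2=\max(1,(1+q)/\lambda)$, and $\ell_i=|u_i-u_{i-1}|$. In (5), the difference $g(u_i)-g(u_{i-1})$ is an integral of first derivatives against weights of total mass $\ell_i$. Expanding the tensor product then produces only derivatives $\partial_{\mathbf J}g$ with $J_i\subseteq I_i$. These have at most $j$ active indices, so flatness bounds them by $\prod_{J_i\ne\emptyset}q(1+q)^{|J_i|-1}$. Consequently,
$$|\Lambda_{\mathbf u}g|\le\prod_{i\text{ active}}2^{-|I_i|}\Big[1+\frac q\theta\ell_i+\frac q\theta\sum_{\emptyset\ne J\subseteq I_i}\Big(\frac{1+q}\lambda\Big)^{|J|-1}\Big]\le\prod_{i\text{ active}}\Big(1+\frac{\ell_i}2\Big)\eta_1\eta_2^{|I_i|-1}.$$
Since $\sum_i\ell_i\le L$, this gives
$$(\Lambda_{\mathbf u}g)^2\le e^L\eta_1^{2j}\eta_2^{2(n-j)}. \tag{11}$$

**Summing over patterns.** The number of patterns with given $(j,n)$ is at most $\binom kj\binom{dj}n\le(ek/j)^j(ed)^n$. By (10) and (11), their total contribution is at most
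$$e^L\Big(\frac{em}j\eta_1^2\Big)^j(\lambda\eta_2^2)^{n-j}\frac{(4edL)^n}{n!}.$$
Let $W=\max(m/j,\beta^2j/m)$, so that $W\ge\beta\ge1$. Since $q/\theta=\beta j/m$, we have $(m/j)\eta_1^2=W$. The Cauchy–Schwarz inequality gives $(1+q)^2/(1+\theta)\le1+q^2/\theta$. Using $j\le k$, we deduce
$$\lambda\eta_2^2\le1+\max(\theta,q^2/\theta)\le1+W\le eW.$$
With $n!\ge(n/e)^n$, $4e^3\le81$, $n/d\le j\le n$ and the choice of $m$, the contribution of $(j,n)$ is at most
$$e^L\Big(\frac{81dLW}n\Big)^n\le e^L\max\Big(\frac{81d^2Lm}{n^2},\ \frac14\Big)^n.$$
For each $n$ there are at most $2^n$ values of $j$. Set $x=(162d^2Lm)^{1/2}$ and note that $(x/n)^{2n}\le(2x)^{2n}/(2n)!$. The integral in (9) is then at most
$$e^L\Big(1+\sum_{n\ge1}\big((x/n)^{2n}+2^{-n}\big)\Big)\le2e^{L+2x}.$$
Finally, $m\le325dL\beta^2$, so both $x$ and $\log m$ are at most $Cd^{3/2}L\beta$. ∎

### B.5 Proof of Theorem 2

In this proof, constants may depend on $s,\Gamma,p,d,L$. By $(G_s)$, $D$ lies in the ball of radius $\Gamma$. Since $s>1$, there is a mollifier of Gevrey order $s$ supported in the ball of radius $1/4$ (Hörmander, 1983, Section 1.3). Let $\chi$ be its convolution with the indicator of the $1/2$-neighborhood of $D$. Then $\chi=1$ on $D$, so replacing $f$ by $\chi(h)f(h,x)$ does not change $\alpha$.

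The new cell is supported in $\|h\|\le\Gamma+1$ and satisfies Gevrey bounds for all $h\in\mathbb R^p$. Let $\hat f(\omega,x)$ be its Fourier transform in $h$. Integrating by parts and optimizing the number of integrations gives
$$\|\partial_I\hat f(\omega,x)\|\le Ce^{-2c_0\|\omega\|^{1/s}}\qquad(x\in Q)$$
for some $c_0>0$. For $n\ge0$, define the real-valued cells and radii
$$f_n(h,x)=(2\pi)^{-p}\int_{\|\omega\|\le2^n}\hat f(\omega,x)e^{i\omega\cdot h}d\omega,\qquad r_n=c_02^{-n(1-1/s)}.$$
If $\|\mathrm{Im}\,h\|<r_n$ and $\|\omega\|\le2^n$, then $|e^{i\omega\cdot h}|\le e^{c_0\|\omega\|^{1/s}}$. On this strip, $f_n$ and $f_{n-1}$ therefore satisfy the bounds of (An) with $r=r_n$ and with $K,M_0,M_1$ independent of $n$. For the same reason,
$$\sum_I\|\partial_I(f_n-f_{n-1})\|\le\varepsilon_n:=C\exp(-c2^{n/s}).$$

Let $\alpha^{(n)}$ be the coefficients (2) of $f_n$. The constants $a$ and $b$ are now at most $C2^{n(1-1/s)}$. By Lemmas 2(ii) and 3, $\alpha_k^{(n)}-\alpha_k^{(n-1)}$ is $(Ca^2b^d\|\psi\|\varepsilon_n/k^2,\,24b)$-flat; for $k=1$ this is immediate. Proposition 4 gives
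$$\|\alpha^{(n)}-\alpha^{(n-1)}\|_{\mathscr T}\le C\|\psi\|\exp\big(C2^{n(1-1/s)}-c2^{n/s}\big).$$
These bounds are summable, because $1-1/s<1/s$. Theorem 1 bounds $\|\alpha^{(0)}\|_{\mathscr T}$, so $\alpha^{(n)}$ converges in $\mathscr T$ to a limit of norm at most $C\|\psi\|$. Convergence in $\mathscr T_k$ implies pointwise convergence, and $f_n\to f$ uniformly on $\mathbb R^p\times Q$. The limit is therefore $\alpha$, and Proposition 2 gives (3). ∎

### B.6 Proof of Theorem 3

We build cells that add up a chosen subset of $m$ input bits, amplify the sum, and read off its parity.

**Construction.** Fix $m\ge1$ and $K\ge2$, and put
$$\ell=\frac L{4m},\qquad\tau=\frac1{4mK},\qquad\Delta=\frac{\ell e^K(e^{1/m}-1)}{4eK},\qquad\omega=\frac\pi\Delta\le\frac{140Km^2}{Le^K}.$$
For $v\in\{0,1\}^m$, let $X^v$ equal $(2i-2+v_i)\ell$ on $[\frac{i-1}{mK},\frac i{mK})$ for $1\le i\le m$, then $L/2$ on $[1/K,1-\tau)$, and $L$ on $[1-\tau,1]$. This path is nondecreasing with values in $[0,L]$, so it belongs to $\Omega_\infty$.

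For $u\in\{0,1\}^m$, let $g_u$ vanish outside $[0,L/2]$, and set
$$g_u(x)=u_i\,\frac\ell4\,e^{i/m-1}\sin^2\Big(\frac{\pi x}{2\ell}\Big)\qquad\text{on }[(2i-2)\ell,2i\ell].$$
Then $g_u$ is $C^1$, with $|g_u|\le L/16$ and $|g_u'|\le1$. Let $\chi:\mathbb R\to[0,1]$ be $C^1$, with $\chi=0$ on $(-\infty,L/2]$, $\chi(L)=1$, and $|\chi'|\le4$. For $\varepsilon\in(0,1]$ and $h=(h^1,h^2)$, define
$$f_u(h,x)=\big(Kh^1+g_u(x),\ \varepsilon\chi(x)\cos(\omega h^1)\big),$$
and let $z_u$ be the output. All states in $D$ satisfy $|h^1|\le Le^K/16$.

**The outputs encode parities.** On input $X^v$, variation of constants gives $H_t^1=\Delta\,(u\cdot v)\,e^{K(t-1)}$ for $t\ge1/K$. Hence
$$z_u(X^v)=\varepsilon\int_{1-\tau}^1\cos\big(\pi(u\cdot v)e^{K(t-1)}\big)\,dt.$$
The phase differs from $\pi(u\cdot v)$ by at most $\pi mK\tau=\pi/4$, so $(-1)^{u\cdot v}z_u(X^v)\ge\varepsilon\tau/2$. The matrix $((-1)^{u\cdot v})$ has operator norm $2^{m/2}$, and evaluation functionals on $\mathscr H'$ have norm at most one. Therefore
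$$4^m\frac{\varepsilon\tau}2\le\sum_{u,v}(-1)^{u\cdot v}z_u(X^v)\le2^{m/2}\,2^m\max_u\|z_u\|_{\mathscr H'},$$
that is,
$$\max_u\|z_u\|_{\mathscr H'}\ge\frac{\varepsilon\,2^{m/2}}{8mK}. \tag{12}$$

**Part (i).** Let $N=Le^K/(Kr)$, $m=\lfloor N/2000\rfloor$, and $\varepsilon=e^{-\omega r}/(4+\omega)$. When $|\mathrm{Im}\,h^1|<r$, both $\cos(\omega h^1)$ and $\sin(\omega h^1)$ have modulus at most $e^{\omega r}$. On the balls in (An), the cell $f_u$ is thus $K$-Lipschitz, with $\|\partial_xf_u\|_\infty\le1$ and
$$\|f_u\|_\infty\le K(Le^K/16+1)+L/16\le KLe^K.$$
Moreover, $\omega r\le140m^2/N\le0.07m$, and so $4+\omega\le5m/r$. The right-hand side of (12) is then at least $re^{0.27m}/(40Km^2)$. Since $m\ge N/4000$, the claim follows.

**Part (ii).** Take $K=2$ and $\varepsilon=e^{-m/4}$, so that $\omega\le38m^2$. For all $n\ge0$,
$$\varepsilon\omega^n\le38^nm^{2n}e^{-m/4}\le38^n4^{2n}(2n)!\le(38\cdot64)^n(n!)^2.$$
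This controls the second component of $f_u$. The first is affine in $h$ and, within distance one of $D$, it is bounded together with its derivatives in terms of $L$ only. Hence all the $f_u$ satisfy $(G_2)$ with a constant $\Gamma$ independent of $m$ and $u$. The right-hand side of (12) equals $2^{m/2}e^{-m/4}/(16m)$, which tends to infinity with $m$. ∎
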